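# À-la-Carte Forgetting by Zeroing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weights a linearized network needs if every forgetting request must be served by setting some of them to zero. Mixed-linear models allow this for one request, the removal of all user data. We ask for it whenever a fraction $\rho$ of the users leave, with the loss staying within $\varepsilon$ of that of retraining. For quadratic losses with condition number $\kappa$ and sufficiently many users,

$$(1/\varepsilon)^{\Theta(\sqrt{\rho\kappa})}$$

copies of the weight vector are necessary and sufficient. The construction forgets exactly and never revisits the data. The number of copies is independent of the number of users and of the dimension. Averaging models fitted on shards requires $\exp(\Omega(\rho\kappa))$ copies, even with overlapping shards and optimal mixing weights, so the exponent improves quadratically. Our lower bound holds for uniformly random requests. In high dimension it extends to arbitrary non-linear experts whose outputs are combined by any rule, including voting and gating.

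## 1. Introduction

Suppose a model has been fine-tuned on data from many owners and copied to many devices. Some owners then withdraw. The devices do not hold the training data and cannot retrain. They can, however, overwrite parameters with zeros, and an auditor can easily check that they did. Can a model be trained so that nothing more is ever needed? How large must it be to remain as accurate as a retrained one?

Golatkar et al. [1] give a first instance of such a model. They linearize a network around *core* weights, trained on data that is never withdrawn, and fit linear *user* weights with a quadratic loss. Zeroing the user weights removes all users at once. Removing only some users takes a different mechanism: several passes over the remaining data, followed by added noise.

We study whether zeroing alone can serve partial requests. We split the user weights into blocks, each trained on some cohorts of data and zeroed when any of those cohorts leaves. A block that sees many cohorts is unlikely to survive. A block that sees few cannot observe how the cohorts interact through the inverse Hessian. We find the price of this conflict up to a constant factor in the exponent.

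Our contributions are:

1. We construct a mixed-linear model with $(1/\varepsilon)^{O(\sqrt{\rho\kappa})}$ blocks that forgets by zeroing and has expected excess loss at most $\varepsilon$.
2. We prove a matching lower bound, already for one parameter and random requests.
3. We extend the lower bound, in high dimension, to all ensembles of experts with short outputs, whatever their architecture and combination rule.
4. We show that convex averaging of shard minimizers needs a quadratically larger exponent.

## 2. Related Work

**Forgetting with modules.** SISA [2] trains on disjoint shards and retrains those affected by a request. Prompt composition [3] and tangent model composition [4] can drop a shard's module instead, and [7] subtracts it from a merged model. Closest to our setting are SAFE [5] and S³T [6]. SAFE trains adapters on overlapping unions of shards and can serve only those that avoid the excluded data. It documents empirically the accuracy lost by training on small shards. S³T trains on several orderings of the data and deactivates affected layers. Its analysis concerns how many components survive, and treats accuracy as an unspecified increasing function. We know of no earlier characterization of the number of modules needed to match joint training.

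**Storage for forgetting.** The lower bounds of [8, 9, 10] concern the information that a forgetting procedure must keep when it may compute freely after a request. For quadratic losses, keeping the Hessian and one vector then suffices. Gunn [11] predicts the effect of deletions from a precomputed sketch, under a stability assumption. Our question concerns models that are not recomputed.

**One-shot distributed learning.** The bias of averaged local minimizers is studied in [12, 13], and [12] reduces it with a signed correction. Communication lower bounds for quadratics split among machines are given in [14]. In our setting the shards may overlap arbitrarily, and the deletions are what limit their size.

**Techniques.** The construction uses Möbius inversion and Chebyshev acceleration [15], applied as a combination of iterates as in [16]. The lower bounds borrow the passage from size to degree by random restriction [17], and moment-matching priors derived from the best approximation of $1/x$ [18]. The counting step for ensembles follows the idea of simultaneous-message lower bounds [19].

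## 3. Preliminaries and Notations

The core weights are fixed. A sample is a pair $(x,y)$, where $x\in\mathbb R^d$ is the gradient of the network output at the core weights and $y$ is the label minus the core output. A vector output counts as one sample per coordinate. The user data consists of $K$ finite cohorts $\mathcal D_1,\dots,\mathcal D_K$, with losses

$$\ell_i(w)=\frac1{2|\mathcal D_i|}\sum_{(x,y)\in\mathcal D_i}(x^Tw-y)^2+\frac\mu2\|w\|^2 .$$

As in [1], we assume bounded smoothness and bounded loss at zero. A dataset is *admissible* if $A_i=\nabla^2\ell_i\preceq\kappa\mu I$ and $\ell_i(0)\le1/2$ for every $i$. By rescaling we take $\mu=1$.

For a set $R\subseteq[K]$ of remaining cohorts, let $L_R$ and $A_R$ be the averages of $\ell_i$ and $A_i$ over $R$. Retraining returns $w_R^*=\arg\min L_R$. With $\|v\|_A^2=v^TAv$, the excess loss is

$$\mathcal E_R(w)=L_R(w)-L_R(w_R^*)=\tfrac12\|w-w_R^*\|_{A_R}^2 .$$

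Taking $w=0$ shows that $\|w_R^*\|_{A_R}\le1$.

Throughout, $\rho,\varepsilon\in(0,1/2]$, $\rho K$ is an integer, and $\rho\kappa\ge2$.

## 4. The Zeroing Problem

An **erasable model** of size $N$ uses a random seed $\omega$, independent of the data, to choose supports $S_1,\dots,S_N\subseteq[K]$. It stores blocks $u_1,\dots,u_N\in\mathbb R^d$, where $u_j$ is any function of $\omega$ and the cohorts in $S_j$. When a cohort leaves, every block whose support contains it is zeroed. The user weights are the sum of the blocks:

$$w(R)=\sum_{j:\,S_j\subseteq R}u_j. \tag{1}$$

For any fixed request, the stored state is then a function of the seed and the remaining data alone. Forgetting is therefore exact, and the order of requests is irrelevant.

The model is **$(\rho,\varepsilon)$-accurate** if $\mathbb E_\omega\,\mathcal E_R(w(R))\le\varepsilon$ for every admissible dataset and every $R$ with $|R|\ge(1-\rho)K$.

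**Ensembles.** More generally, attach an expert to each support. On input $x$, expert $j$ returns $B$ bits, which may be any function of $\omega$, $R$, $x$ and the cohorts in $S_j$. The prediction $F(x)$ is any function of $\omega$, $R$, $x$ and the answers of the surviving experts. An ensemble need not have a weight vector, so we compare its outputs with those of retraining, as in the activation-distance readout of [1]:

$$\Delta_R(F)=\frac1{|R|}\sum_{i\in R}\frac1{2|\mathcal D_i|}\sum_{(x,y)\in\mathcal D_i}\big(F(x)-x^Tw_R^*\big)^2 .$$

For $F(x)=x^Tw$ we have $\Delta_R(F)\le\mathcal E_R(w)$.

## 5. An Erasable Mixed-Linear Model

We first describe what we would compute if the request were known in advance. Set

$$b=\lfloor 1/(2\rho)\rfloor,\qquad t=\lceil\sqrt{\rho\kappa}\,\ln(16/\varepsilon)\rceil,\qquad m=8(t+1),\qquad \gamma=\frac1{4\rho\kappa}.$$

**Batches.** Draw $m$ batches, each a sequence of $b$ independent uniform indices from $[K]$. A batch is *intact* if all its indices lie in $R$. This has probability at least $1-b\rho\ge1/2$.

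**Extrapolation.** With $T_t$ the Chebyshev polynomial of degree $t$, let

$$p(\lambda)=\sum_{k=0}^tc_k\lambda^k=\frac{T_t(2(1+\gamma)\lambda-1)}{T_t(1+2\gamma)}.$$

For a set of batches $U\subseteq[m]$, define $G(U)=0$ if $|U|\le t$. Otherwise, concatenate the first $t+1$ batches of $U$ into a sequence $i_0,i_1,\dots$, run SGD, and combine its checkpoints:

$$v_0=0,\qquad v_{s+1}=v_s-\tfrac1\kappa\nabla\ell_{i_s}(v_s),$$

$$\bar v_k=\frac1b\sum_{s=kb}^{kb+b-1}v_s,\qquad G(U)=\sum_{k=0}^tc_k\bar v_k .$$

Each batch supplies about $1/\rho$ gradient steps, which reduces the effective condition number to about $\rho\kappa$. Extrapolation takes its square root. It also inflates the variance by $e^{O(t)}$, but this is the same order as the number of blocks we are about to use.

## 6. Forgetting procedure

To prepare for every request, store for each $U\subseteq[m]$ the block

$$\boxed{\,u_U=\frac1M\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,G(U')\,} \tag{2}$$

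with support equal to the union of the batches in $U$. Repeat the construction independently $M=\lceil49^t(t+1)/\varepsilon\rceil$ times, so that $N=2^mM$.

Let $U_R$ be the set of intact batches in one repetition. The block $u_U$ survives exactly when $U\subseteq U_R$. The coefficient of $G(U')$ in the sum of these blocks is $\frac1M\sum_{U'\subseteq U\subseteq U_R}(-1)^{|U\setminus U'|}$, which vanishes unless $U'=U_R$. Hence

$$\sum_{U\subseteq U_R}u_U=G(U_R)/M. \tag{3}$$

Zeroing thus has the same effect as rerunning the computation on the intact batches. Inference uses only the sum (1), so it costs the same as in [1].

## 7. Bounds on the Number of Weights

**Theorem 1 (Informal).** *Let $\varepsilon$ be below an absolute constant and let $K\ge\kappa/\varepsilon$. In every dimension, the smallest $(\rho,\varepsilon)$-accurate erasable model has size $N$ with*

$$\log N=\Theta\big(\sqrt{\rho\kappa}\,\log(1/\varepsilon)\big).$$

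*In sufficiently high dimension, the same law holds for ensembles with $O(\log d)$-bit answers. Convex averaging of shard minimizers requires $N\ge\frac12\exp(\Omega(\rho\kappa))$.*

Theorems 2–4 in the appendix give the formal statements.

For the lower bound, we hide a random fraction $\rho$ of *active* cohorts, a fraction $h$ of which have high curvature. Retraining returns approximately $1/(2+\rho\kappa h)$. The supports are chosen without knowing which cohorts are active or which will leave. A block containing many more than $\log N$ active cohorts therefore almost certainly contains a departing one. The mean of the surviving sum is then a polynomial in $h$ of degree $O(\log N)$, and approximating the retrained value requires degree $\Omega(\sqrt{\rho\kappa}\log(1/\varepsilon))$.

**Role of $\rho$.** While $\rho=O(1/\kappa)$, polynomially many blocks in $1/\varepsilon$ suffice. For a constant fraction, such as the random 10% removed in the experiments of [1], the worst-case size is exponential in $\sqrt\kappa$.

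**Role of the core.** The ridge term may be replaced by $\frac12w^TH_cw$, for a positive definite $H_c$ computed from the core. After the substitution $w\mapsto H_c^{1/2}w$, the results apply with $\kappa$ bounding the eigenvalues of $H_c^{-1}A_i$. A core regularizer that captures the curvature of the user data therefore reduces the exponent.

**Number of cohorts.** Some condition on $K$ is necessary for the lower bound, since Möbius inversion of $R\mapsto w_R^*$ gives zero error with $2^K$ blocks. The upper bound holds for every $K$.

**Adaptive requests.** With $O(K/\rho)$ times more blocks, accuracy holds with high probability for all requests simultaneously. This includes requests chosen after inspecting the weights.

## 8. Conclusion

Zeroing weights can serve partial forgetting requests at any accuracy, and the required size is $(1/\varepsilon)^{\Theta(\sqrt{\rho\kappa})}$. Signed combinations improve substantially on shard averaging. In high dimension, no rule for combining short expert outputs improves the order of the exponent further. This gives a worst-case justification for recomputing after a request, as [1] does.

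The results are theoretical, and the constants are too large to recommend the construction in practice. The lower bounds assume data-independent supports. They do not cover retraining of modules, or modules that exchange $d$-dimensional activations. The ensemble bound needs a very large dimension, and we leave open the optimal size of non-linear ensembles in moderate dimension.

## Appendix A. Theoretical Results

### A.1 Upper bound

**Lemma 1.** *The polynomial $p$ satisfies $p(1)=1$ and $\sum_k|c_k|\le7^t$. Moreover, $|p(\lambda)|\le\sqrt\varepsilon/2$ for $0\le\lambda\le(1-1/\kappa)^b$.*

*Proof.* The first claim is immediate. The sum of absolute coefficients is a submultiplicative norm on polynomials. Since $\gamma\le1/8$, the norm of $2(1+\gamma)\lambda-1$ is at most $13/4$. The Chebyshev recurrence and the inequality $\frac{13}2\cdot7+1\le49$ bound the norm of the numerator by $7^t$. The denominator is at least 1.

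Since $b\ge1/(4\rho)$, we have $(1-1/\kappa)^b\le e^{-\gamma}\le1/(1+\gamma)$. The numerator is therefore at most 1 in absolute value on the stated interval. Finally,

$$T_t(1+2\gamma)\ge\tfrac12(1+2\sqrt\gamma)^t\ge\tfrac12e^{t\sqrt\gamma}\ge2/\sqrt\varepsilon .\qquad\square$$

**Lemma 2.** *The SGD iterates always satisfy $\kappa\|v_s\|^2\le s$. If the indices are independent and uniform on $R$, then $\sum_{s<n}\mathbb E\|v_s\|_{A_R}^2\le n$ for every $n$.*

*Proof.* Write $\ell_{i_s}(w)=\frac12\|Jw-\mathbf y\|^2$, with the ridge term included as extra rows. Then $J^TJ=A_{i_s}$ and $\|\mathbf y\|\le1$. With $e=Jv_s-\mathbf y$,

$$\kappa\|v_{s+1}\|^2-\kappa\|v_s\|^2\overset{(a)}\le\|e\|^2-2\langle Jv_s,e\rangle=\|\mathbf y\|^2-\|Jv_s\|^2\le1-\|v_s\|^2_{A_{i_s}},$$

where (a) uses $\|J^Te\|^2\le\kappa\|e\|^2$. Summing gives the first claim. For the second, take expectations and use the independence of $i_s$ and $v_s$. $\square$

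**Theorem 2 (Upper bound).** *For all $K$ and $d$:*

*(a) The model (2) is $(\rho,\varepsilon)$-accurate and has size $N\le(1/\varepsilon)^{C\sqrt{\rho\kappa}}$, where $C$ is an absolute constant.*

*(b) Replace $M$ by $M'=100bKM$. For each admissible dataset, with probability at least $1-e^{-K}$, we have $\mathcal E_R(w(R))\le\varepsilon$ simultaneously for all $R$ with $|R|\ge(1-\rho)K$.*

*(c) The model in (a) gives an ensemble with $\mathbb E\Delta_R\le3\varepsilon$ and $B=\frac12\log_2d+O_{\rho,\kappa,\varepsilon}(1)$.*

*Proof.* (a) Fix the data and $R$, and write $G=G(U_R)$. By Hoeffding's inequality,

$$\Pr(|U_R|\le t)\le e^{-9(t+1)/4}\le\sqrt\varepsilon/2 .$$

Condition on any value of $U_R$ with more than $t$ elements. The indices used by SGD are then independent and uniform on $R$. Let $Q=I-A_R/\kappa$, whose spectrum lies in $[0,1-1/\kappa]$. Because the gradients are affine, $\mathbb E[v_s\mid U_R]-w_R^*=-Q^sw_R^*$. Using $p(1)=1$,

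$$\mathbb E[G\mid U_R]-w_R^*=-p(Q^b)\Big(\frac1b\sum_{s<b}Q^s\Big)w_R^* .$$

These matrices are functions of $A_R$. By Lemma 1, the right side has $A_R$-norm at most $\sqrt\varepsilon/2$. When $|U_R|\le t$, the error has norm $\|w_R^*\|_{A_R}\le1$. Hence

$$\|\mathbb EG-w_R^*\|_{A_R}\le\sqrt\varepsilon. \tag{4}$$

When $|U_R|>t$, Cauchy–Schwarz, convexity and Lemma 2 give

$$\mathbb E\big[\|G\|_{A_R}^2\mid U_R\big]\le\Big(\sum_kc_k^2\Big)\frac1b\sum_{s<(t+1)b}\mathbb E\big[\|v_s\|_{A_R}^2\mid U_R\big]\le49^t(t+1).$$

Otherwise $G=0$. By (3), $w(R)$ is the average of $M$ independent copies of $G$, so

$$\mathbb E\,\mathcal E_R(w(R))\le\tfrac12\Big(\varepsilon+\frac{49^t(t+1)}M\Big)\le\varepsilon .$$

The size bound follows from $\ln N=O(t+\ln(1/\varepsilon))$.

(b) Lemmas 1 and 2 give $\|G\|_{A_R}\le\Lambda:=7^t\sqrt{(t+1)b}$ for every seed. Also $M'\ge100K\Lambda^2/\varepsilon$. The variable $\|w(R)-\mathbb EG\|_{A_R}$ has mean at most $\Lambda/\sqrt{M'}\le\sqrt\varepsilon/10$. Changing one repetition moves it by at most $2\Lambda/M'$.

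By McDiarmid's inequality, it exceeds its mean by $\sqrt\varepsilon/5$ with probability at most $\exp(-M'\varepsilon/(50\Lambda^2))\le e^{-2K}$. Otherwise, (4) gives $\mathcal E_R\le\frac12(1.3)^2\varepsilon<\varepsilon$. Take a union bound over at most $2^K$ sets $R$.

(c) Let expert $j$ round $x^Tu_j$ to a multiple of $\|x\|\sqrt{\varepsilon/(\kappa d)}/N$, and add the answers. Lemma 2 bounds $\|u_j\|$ independently of $d$ and of the data, which gives the stated $B$. The mean of $\|x\|^2$ in each cohort is at most $\operatorname{tr}A_i\le\kappa d$. The total rounding error thus has mean square at most $\varepsilon$, so $\Delta_R\le2\mathcal E_R(w(R))+\varepsilon$. $\square$

### A.2 Lower bounds

Given a size $N$, define

$$r=\lfloor\log_2N\rfloor+1,\qquad a=\rho(\kappa-2),\qquad g(h)=\frac1{2+ah}.$$

Since $\kappa\ge4$, we have $a\ge\rho\kappa/2\ge1$.

**Lemma 3.** *There is a random variable $h\in[0,1]$ with exactly $r+2$ atoms, and a sign $\sigma=\sigma(h)\in\{\pm1\}$, such that $\mathbb E[\sigma\phi(h)]=0$ for every polynomial $\phi$ of degree at most $r$, and*

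$$\delta:=\mathbb E[\sigma g(h)]\ge\tfrac1{12}e^{-4r/\sqrt{\rho\kappa}} .$$

*Proof.* We use a theorem of Chebyshev [20, Ch. II]. For $c>1$, the best uniform approximation of $1/(c-s)$ on $[-1,1]$ by polynomials of degree at most $r$ has error $(c-\sqrt{c^2-1})^r/(c^2-1)$. This error is attained with alternating signs at $r+2$ points.

With $s=1-2h$ and $c=1+4/a$, we have $g=\frac2a\cdot\frac1{c-s}$. The best error for $g$ on $[0,1]$ is therefore

$$\frac{e^{-r\operatorname{arccosh}(1+4/a)}}{4+8/a}\ge\tfrac1{12}e^{-r\sqrt{8/a}}\ge\tfrac1{12}e^{-4r/\sqrt{\rho\kappa}},$$

where we used $\operatorname{arccosh}(1+u)\le\sqrt{2u}$.

Let $\eta_0<\dots<\eta_{r+1}$ be the alternation points. Give $\eta_k$ probability proportional to $\prod_{l\ne k}|\eta_k-\eta_l|^{-1}$, and let $\sigma$ be the sign of $g$ minus its best approximation. Then $\mathbb E[\sigma\phi(h)]$ is a multiple of the divided difference of $\phi$ of order $r+1$. It vanishes for degree at most $r$. Subtracting the best approximation from $g$ shows that $\delta$ equals the best error. $\square$

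**Definition 1 (Hard data).** Let $R$ be uniform among sets of size $(1-\rho)K$. Independently, put each cohort in the active set $V$ with probability $\rho$. For $k\in[d]$, draw independent pairs $(h_k,\sigma_k)$ from Lemma 3. Given these, draw independent bits $z_{ik}\sim\mathrm{Bernoulli}(h_k)$ for $i\in V$, and set $z_{ik}=0$ for $i\notin V$. All of this is independent of $\omega$.

For each $\xi\in\{\pm1\}^d$, cohort $i$ contains the two samples

$$\big(\sqrt2\,\xi,\ \sqrt{2/d}\;\xi^T\mathbf 1\big)\qquad\text{and}\qquad\big(\sqrt{2(\kappa-2)}\;\xi\odot z_i,\ 0\big),$$

where $\odot$ is the coordinatewise product. The resulting losses are admissible:

$$\ell_i(w)=\tfrac12\|w-\mathbf 1/\sqrt d\|^2+\tfrac{\kappa-2}2\sum_kz_{ik}w_k^2+\tfrac12\|w\|^2. \tag{5}$$

Define $\theta\in\mathbb R^d$ by $\theta_k=g(h_k)/\sqrt d$. Let $\Gamma$ be the event that $|S_j\cap V|\le r$ for every $j$ with $S_j\subseteq R$. It depends only on $(\omega,R,V)$.

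**Lemma 4.** *$\Pr(\Gamma)\ge1/2$ and $\mathbb E\|w_R^*-\theta\|^2\le\kappa/(16K)$.*

*Proof.* A fixed support $S$ of size $s$ survives with probability at most $(1-\rho)^s$. Markov's inequality applied to $2^{|S\cap V|}$ gives $\Pr(|S\cap V|>r)\le(1+\rho)^s2^{-r-1}$. The two events are independent, so both occur with probability at most $2^{-r-1}$. Since $N<2^r$, a union bound proves the first claim.

By (5), coordinate $k$ of $\sqrt d\,w_R^*$ is $1/(2+X_k)$, where $X_k=\frac{\kappa-2}{|R|}\sum_{i\in R}z_{ik}$. Given only $R$ and $h_k$, these bits are independent with mean $\rho h_k$. So $X_k$ has mean $ah_k$ and variance at most $2\kappa ah_k/K$. Therefore

$$\mathbb E\Big[\Big(\frac1{2+X_k}-g(h_k)\Big)^2\,\Big|\,R,h_k\Big]\le\frac{2\kappa ah_k/K}{4(2+ah_k)^2}\le\frac\kappa{16K},$$

using $(2+u)^2\ge8u$. Average over $k$. $\square$

The next lemma replaces linearity in the ensemble bound. It says that no function of the short answers can correlate with the hidden signs.

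**Lemma 5.** *Fix $\rho,\kappa,K,N$ and condition on $(\omega,R,V)\in\Gamma$. Let $\xi\in\{\pm1\}^d$ be uniform and independent of the data, and put $Z=d^{-1/2}\sum_k\xi_k\sigma_k$. Suppose $B\le d^\alpha$, where $\alpha=1/(4r+4)$. If $\Psi\in[-1,1]$ is a function of $\xi$ and the surviving answers on input $\sqrt2\,\xi$, then*

$$\mathbb E[\Psi Z]\le C_1d^{-\alpha/2},$$

*where $C_1$ depends only on $\rho,\kappa,K,N$.*

*Proof.* **Step 1: replacing the signs by a function of the data.** Let $P_h$ be the law of independent $\mathrm{Bernoulli}(h)$ bits indexed by $V$. Since $r+2\ge3$, the variable $h$ has an atom $h^\circ\in(0,1)$. For $z\in\{0,1\}^V$ define

$$\psi(z)=\frac{\mathbb E[\sigma P_h(z)]}{\Pr(h=h^\circ)\,P_{h^\circ}(z)} .$$

Then $|\psi|\le C_0:=\Pr(h=h^\circ)^{-1}\min(h^\circ,1-h^\circ)^{-K}$. For every function $\phi$ of the column $z^k=(z_{ik})_{i\in V}$,

$$\mathbb E[\sigma_k\phi(z^k)]=\mathbb E\big[\mathbb 1\{h_k=h^\circ\}\,\psi(z^k)\,\phi(z^k)\big]. \tag{6}$$

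If $\phi$ depends on at most $r$ bits, its mean under $P_h$ is a polynomial in $h$ of degree at most $r$. The left side of (6) then vanishes by Lemma 3. Thus, under $P_{h^\circ}$, the conditional mean of $\psi$ given any set of at most $r$ bits is zero.

The pairs $(h_k,z^k)$ are independent. Applying (6) conditionally on $\xi$ and the other columns gives

$$\mathbb E[\Psi Z]=\mathbb E[\Psi Z'],\qquad Z'=d^{-1/2}\sum_{k:\,h_k=h^\circ}\xi_k\psi(z^k).$$

**Step 2: counting answer tables.** Condition also on $\xi$ and all the $h_k$, so that all bits are independent. Draw $q=\lceil d^{2\alpha}\rceil$ independent copies of each active row $z_i$. Each $\tau\in[q]^V$ selects one copy of each row, and hence a dataset with the correct conditional law. Denote its columns by $z^k_\tau$ and the corresponding values of $\Psi,Z'$ by $\Psi_\tau,Z'_\tau$.

The answer of a surviving expert depends on at most $r$ coordinates of $\tau$. All its answers therefore form a table of at most $Bq^r$ bits. It follows that the array $(\Psi_\tau)_\tau$ lies in a set $\mathcal T$ of $[-1,1]$-valued arrays that does not depend on the sampled rows, with $\log_2|\mathcal T|\le NBq^r$. Hence

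$$\mathbb E[\Psi Z']=\mathbb E\big[\operatorname{avg}_\tau\Psi_\tau Z'_\tau\big]\le\mathbb E\Big[\max_{\varphi\in\mathcal T}\operatorname{avg}_\tau\varphi_\tau Z'_\tau\Big]. \tag{7}$$

**Step 3: concentration.** For a fixed $\varphi$, the average in (7) equals

$$d^{-1/2}\sum_{k:\,h_k=h^\circ}\xi_kW_k,\qquad W_k=\operatorname{avg}_\tau\varphi_\tau\psi(z^k_\tau).$$

The $W_k$ are independent, centered, and bounded by $C_0$. If $\tau$ and $\tau'$ agree in at most $r$ places, conditioning on the shared bits shows that $\mathbb E[\psi(z^k_\tau)\psi(z^k_{\tau'})]=0$. The fraction of pairs that agree in more places is at most $2^Kq^{-r-1}$. So $\mathbb EW_k^2\le C_0^22^Kq^{-r-1}$.

We use Bernstein's maximal inequality [21, Ch. 2]. Suppose each of $n$ random variables has variance at most $\nu$ and is a sum of independent centered terms bounded by $c$. Then their expected maximum is at most $\sqrt{2\nu\ln n}+c\ln n$. Applied to (7), this gives

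$$\mathbb E[\Psi Z']\le C_0\sqrt{\frac{2^{K+1}NB}q}+\frac{C_0NBq^r}{\sqrt d}.$$

The first term is $O(d^{-\alpha/2})$. The second is $O(d^{(2r+1)\alpha-1/2})=O(d^{-\alpha})$. Both bounds are uniform in $\xi$ and the $h_k$. $\square$

**Theorem 3 (Lower bound).** *Let $K\ge\kappa/\varepsilon$, let $R$ be uniform among sets of size $(1-\rho)K$, and suppose that*

$$\boxed{\ \log_2(2N)<\tfrac18\sqrt{\rho\kappa}\,\ln\frac1{1296\,\varepsilon}\ } \tag{8}$$

*(a) In every dimension, every erasable model of size $N$ has $\mathbb E_{\omega,R}\,\mathcal E_R(w(R))>\varepsilon$ on some admissible dataset. This remains true if each block may also depend on $R$, as when one averages the survivors.*

*(b) For all $d\ge d_0(\rho,\kappa,\varepsilon,K,N)$, every ensemble of $N$ experts with $B\le d^{1/(4\log_2(4N))}$ has $\mathbb E_{\omega,R}\,\Delta_R(F)>\varepsilon$ on some admissible dataset.*

*Proof.* Since $r\le\log_2(2N)$, Lemma 3 and (8) give $\delta>3\sqrt\varepsilon$. In each part, assume that the expected error is at most $\varepsilon$ on every admissible dataset, and draw the data from Definition 1.

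(a) It suffices to take $d=1$, since the features can be padded with zeros. In (5) we have $A_R\ge2$, so $(w(R)-w_R^*)^2\le\mathcal E_R(w(R))$. Lemma 4 and the triangle inequality give

$$\mathbb E\big(w(R)-g(h_1)\big)^2\le(\sqrt\varepsilon+\sqrt\varepsilon/4)^2\le2\varepsilon .$$

Condition on any $(\omega,R,V)\in\Gamma$. Each surviving block depends on at most $r$ random bits. The mean of $w(R)$ given $h_1$ is therefore a polynomial of degree at most $r$. Lemma 3 gives $\mathbb E[\sigma_1(g(h_1)-w(R))]=\delta$, so the conditional mean square error is at least $\delta^2$. Since $\Pr(\Gamma)\ge1/2$, we obtain $\delta^2\le4\varepsilon$, a contradiction.

(b) Let $f=F(\sqrt2\,\xi)/\sqrt2$ and $Y=\xi^T\theta$, with $\xi$ uniform. Half of the samples in each cohort have inputs $\sqrt2\,\xi$, so

$$\Delta_R(F)\ge\tfrac12\,\mathbb E_\xi(f-\xi^Tw_R^*)^2 .$$

By Lemma 4, $\mathbb E(f-Y)^2\le(\sqrt{2\varepsilon}+\sqrt\varepsilon/4)^2<3\varepsilon$. We may therefore fix $(\omega,R,V)\in\Gamma$ for which the conditional expectation is at most $6\varepsilon$. All expectations and $L^2$ norms below are conditional on this choice.

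Let $\bar f$ and $\bar Y$ be $f$ and $Y$ clipped to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. By the AM–GM inequality, $|Y-\bar Y|\le\sqrt\varepsilon\,Y^2/4$. Since $\|\theta\|\le1/2$, we have $\mathbb EY^4\le3/16$. Clipping is 1-Lipschitz, so

$$\|\bar f-Y\|_{L^2}\le\|f-Y\|_{L^2}+\|\bar Y-Y\|_{L^2}\le\Big(\sqrt6+\frac{\sqrt3}{16}\Big)\sqrt\varepsilon\le2.6\sqrt\varepsilon .$$

The variable $Z$ of Lemma 5 satisfies $\mathbb EZ^2=1$ and $\mathbb E[YZ]=\frac1d\sum_k\mathbb E[\sigma_kg(h_k)]=\delta$. Our assumption on $B$ implies $B\le d^\alpha$. Cauchy–Schwarz and Lemma 5 with $\Psi=\sqrt\varepsilon\,\bar f$ now give

$$\delta=\mathbb E[(Y-\bar f)Z]+\mathbb E[\bar fZ]\le2.6\sqrt\varepsilon+C_1\varepsilon^{-1/2}d^{-\alpha/2}.$$

For large $d$, this contradicts $\delta>3\sqrt\varepsilon$. $\square$

**Theorem 4 (Averaging).** *Let $K\ge\kappa$, $d=\lfloor\kappa\rfloor-2$ and $\varepsilon\le1/1152$, and let $R$ be uniform as above. Suppose the supports are nonempty and each block is the minimizer $w^*_{S_j}$. Let the served model be any convex combination of the surviving blocks, or zero if none survive. The mixing weights may depend on all the data and on $R$. If the expected excess loss is at most $\varepsilon$ on every admissible dataset, then*

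$$N\ge\tfrac12e^{\rho(\kappa-3)/12}.$$

*Proof.* Use the losses (5) with $\kappa-2$ replaced by $d$, and with $z_{ik}=1$ exactly when $i\equiv k\pmod d$. For a nonempty $S\subseteq[K]$, let $X_k(S)$ be $d$ times the fraction of $S$ congruent to $k$. Then

$$\frac{\mathbf 1^Tw_S^*}{\sqrt d}=\frac1d\sum_k\frac1{2+X_k(S)} .$$

If $|S|\le d/12$, at least $11d/12$ of the $X_k(S)$ vanish, so this quantity is at least $11/24$.

For $S=R$, the $X_k(R)$ average to 1 and are at most $d\lceil K/d\rceil/(K/2)\le4$. On $[0,4]$ we have $1/6\le1/(2+X)\le1/2-X/12$. The quantity therefore lies in $[1/6,10/24]$.

Unless a support larger than $d/12$ survives, the served model is thus at distance at least $1/24$ from $w_R^*$. Since $A_R\succeq2I$, its excess loss is then at least $1/576$. A union bound shows that such a support survives with probability at most $Ne^{-\rho d/12}$. Hence $\varepsilon\ge(1-Ne^{-\rho d/12})/576$, which gives the claim. $\square$
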